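# MATRIX SPLITTING FOR NONSYMMETRIC MONOTONE AFFINE VARIATIONAL INEQUALITIES AND THE SHARP STEPSIZE BOUND FOR THE AVERAGED ARROW–HURWICZ METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the algorithm based on a splitting $M=B+C$, with $B-C$ positive definite, for solvable affine variational inequalities whose matrix $M$ is monotone but not symmetric. We show that symmetry of $B+C$ can be traded for symmetry of $B-C$, provided that the skew part of $M$ has norm less than $1$ in the metric of $B-C$. On every closed convex set the iterates are then bounded, and the average of the first $r$ of them has gap $O(1/r)$ on bounded sets. If $M$ is positive definite, the iterates converge linearly. The constant $1$ cannot be increased. Under the same bound, if instead $B-C-\alpha M$ is symmetric for some $\alpha>0$, then on polyhedral sets the iterates converge linearly for every monotone $M$. As a consequence, the averaged Arrow–Hurwicz method with constant stepsizes $\tau_1,\tau_2$ solves bilinear saddle point problems with matrix $A$ over compact convex sets at the rate $O(1/r)$ whenever $\tau_1\tau_2\|A\|^2<2$. It can fail at every value above $2$.

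**Key words.** affine variational inequality, matrix splitting, error bound, linear convergence, Arrow–Hurwicz method, Zames–Falb multiplier

**AMS subject classifications.** 90C33, 65K15, 90C47

## 1. Introduction

Given a real $n\times n$ matrix $M$, a vector $q\in\Re^n$, and a closed convex set $X\subseteq\Re^n$, the affine variational inequality problem asks for an $x^*\in X$ such that

$$\langle Mx^*+q,\;y-x^*\rangle\ge0\qquad\forall y\in X.\tag{1.1}$$

We assume throughout that its solution set $X^*$ is nonempty. A pair $(B,C)$ is a *regular splitting* of $M$ if

$$M=B+C,\qquad N:=B-C\ \text{ is positive definite}.\tag{1.2}$$

(Positive definite matrices need not be symmetric in this paper.) Starting from any $x^0\in X$, the *matrix splitting algorithm* determines $x^r\in X$ by

$$\langle Bx^r+Cx^{r-1}+q,\;y-x^r\rangle\ge0\qquad\forall y\in X,\quad r=1,2,\dots.\tag{1.3}$$

Projected Jacobi and SOR iterations are of this form; see [CPS92, Chap. 5] and the survey [KSD26].

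Luo and Tseng [LuT92] proved that the iterates converge linearly when $X$ is polyhedral, $M$ is symmetric, the subproblems are solvable, and $\frac12\langle x,Mx\rangle+\langle q,x\rangle$ is bounded below on $X$. Their proof combines the decrease of this quadratic with an error bound. The error bound needs no symmetry, and they asked whether some other "objective function" would carry the analysis over to nonsymmetric $M$. We take up this question for *monotone* $M$, meaning that $\langle x,Mx\rangle\ge0$ for all $x$. Then $B=(M+N)/2$ is positive definite, so (1.3) defines $x^r$ uniquely.

The unconstrained case suggests what to aim for. For a complex vector $z$, define real numbers $a,k,s,l$ by

$$z^HMz=a+ik,\qquad z^HNz=s+il.\tag{1.4}$$

Then

$$|z^HBz|^2-|z^HCz|^2=as+kl.\tag{1.5}$$

Taking $z$ to be an eigenvector of $B^{-1}C$, we see that the algorithm converges on $X=\Re^n$ if $M$ and $N$ are positive definite and *either one* is symmetric. The theory in [LuT92] treats constraints when $M$ is the symmetric one. The case of symmetric $N$ includes SOR for matrices with skew off-diagonal part, the Crank–Nicolson scheme for evolution inequalities, and the Arrow–Hurwicz method [AHU58], also called alternating gradient descent–ascent. As far as we know, it has had no corresponding theory. The usual arguments for nonsymmetric problems show that a fixed distance to a solution decreases (see [CPS92, Chap. 5], [Tse95]). They apply, for example, when $C$ is symmetric.

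We prove three things for monotone $M$.

(i) Suppose that $N$ is symmetric and $|k|\le\kappa s$ for all $z$, where $\kappa<1$. Then the iterates are bounded and their averages have gap $O(1/r)$ on bounded sets. If $M$ is positive definite, the iterates converge linearly, however small the symmetric part of $M$ is.

(ii) Under the same bound, suppose that $N-\alpha M$ is symmetric for some $\alpha>0$, however small, and that $X$ is polyhedral. Then the iterates converge linearly. Here $M$ may be singular or skew, and $X^*$ may be unbounded. Both (i) and (ii) follow from results under a more general hypothesis, Assumption A below.

(iii) The convergence assertions in (i) and (ii) become false if any fixed $\kappa>1$ is allowed.

For the Arrow–Hurwicz method on bilinear problems, these results identify $\tau_1\tau_2\|A\|^2=2$ as the exact threshold for convergence in the mean.

In §2 we construct a quadratic form on sequences that takes the place of the objective function. In §3 we use it to analyze the algorithm. In §4 we treat two explicit methods and prove sharpness, and §5 lists what remains open.

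We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $d(x,X^*)$ for the Euclidean distance to $X^*$, and $z^H$ for the conjugate transpose of $z$. The projection onto $X$ is $[\cdot]^+$, and that onto another set $U$ is $[\cdot]^+_U$. The skew part of $M$ is $K=(M-M^T)/2$. We also use the norm $\|x\|_B=\langle x,Bx\rangle^{1/2}$ and its dual $\|x\|_*=\max\{\langle x,y\rangle:\|y\|_B\le1\}$.

## 2. A substitute for the objective function

The following hypothesis is in force in §§2 and 3. It uses the notation (1.4).

**Assumption A.** *The matrix $M$ is monotone, $(B,C)$ is a regular splitting, and there are scalars $\alpha\ge\beta\ge0$ such that*

$$(l-\alpha k)^2\le4\beta\,as\qquad\forall z\in\mathbb C^n.\tag{2.1}$$

*If $\alpha<1$, there is also a scalar $\kappa\in(0,1)$ such that*

$$|k|\le\kappa s\qquad\forall z\in\mathbb C^n.\tag{2.2}$$

With $\beta=0$, condition (2.1) says that $N-\alpha M$ is symmetric. Thus $\alpha=0$ gives symmetric $N$, and $\alpha=1$ gives symmetric $C$. If $M$ is symmetric positive definite, every regular splitting satisfies (2.1) with $\alpha>\beta$ large. For symmetric $N$, condition (2.2) reads $\|N^{-1/2}KN^{-1/2}\|\le\kappa$. The range $0\le\alpha<1$ is our main concern.

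We will test (1.3) with a weighted mean of earlier and later iterates. The next lemma supplies the weights.

**LEMMA 2.1.** *There exist nonnegative scalars $h_j$, $j\in\mathbb Z$, with*

$$h_0=0,\qquad\lambda:=\sum_jh_j<1,\qquad\nu:=\sum_j|j|h_j<\infty,$$

*and continuous functions $P>0$ and $S\ge0$ on $[0,\pi/2]$, all depending only on $\alpha$ and $\kappa$, such that*

$$e^{-it}-\sum_jh_je^{i(2j-1)t}=P(t)(\cos t-i\alpha\sin t)-iS(t),\qquad0\le t\le\pi/2.\tag{2.3}$$

*If $\alpha\ge1$, then $S=0$. If $\alpha<1$, then $S(t)>0$ exactly when $t>\arctan\kappa$.*

*Proof.* If $\alpha\ge1$, take $h_1=(\alpha-1)/(\alpha+1)$, all other $h_j=0$, and $P=2/(\alpha+1)$.

Let $\alpha<1$ and put $\eta=\pi/4-\arctan\kappa\in(0,\pi/4)$. The function $g(t)=2|\sin t|\cos t$ is even, satisfies $g(t+\pi)=-g(t)$, and equals $\sin2t$ on $[0,\pi]$. Let $m$ range over the odd positive integers. Since $\int_0^{\pi/2}\sin2t\cos mt\,dt=2/(4-m^2)$, we have

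$$g(t)=\frac8\pi\sum_m\frac{\cos mt}{4-m^2}.$$

Let $f=g*\varphi$, where $\varphi$ is the probability density $\varphi(t)=\frac3{2\eta}\max\{1-|t|/\eta,0\}^2$. Then

$$f(t)=\sum_mb_m\cos mt,\qquad b_m=\frac{8\psi(m\eta)}{\pi(4-m^2)},\qquad\psi(\theta)=\frac{6(\theta-\sin\theta)}{\theta^3}.$$

On $(0,\infty)$ the function $\psi$ is positive and nonincreasing. Indeed, $\psi'(\theta)$ has the sign of $3\sin\theta/(2+\cos\theta)-\theta$, which vanishes at $0$ and has derivative $-(1-\cos\theta)^2/(2+\cos\theta)^2$. Hence

$$b_3\le b_5\le b_7\le\cdots<0,\qquad b_m=O(m^{-4}).\tag{2.4}$$

Since $\varphi$ is supported on $[-\eta,\eta]$, we also have

$$f>0\ \text{ on }[0,\eta],\qquad f(t)=\psi(2\eta)\sin2t\ \text{ on }[\eta,\pi/2].\tag{2.5}$$

Call a series $\sum_jc_je^{i(2j-1)t}$ with real coefficients *admissible* if $c_j\le0$ for $j\ne0$, $\sum_j|jc_j|<\infty$, and $\sum_jc_j>0$. We construct two admissible series.

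For the first, put

$$p_j=p_{-j}=b_{2j+1}-b_{2j+3}+b_{2j+5}-\cdots\quad(j\ge0),\qquad P_0(t)=\sum_{j\in\mathbb Z}p_je^{2ijt}.$$

By (2.4), $b_{2j+1}\le p_j\le0$ for $j\ge1$. From $p_j+p_{j+1}=b_{2j+1}$ for $j\ge0$ we get $P_0(t)\cos t=f(t)$. By (2.5) and continuity, $P_0>0$ on $[0,\pi/2]$. Thus $W_1(t)=P_0(t)e^{-it}$ is admissible.

For the second, let $\varepsilon_m=\sqrt2\sin(m\pi/4)\in\{1,-1\}$ and

$$W_0(t)=\sum_mb_me^{-i\varepsilon_mmt}.$$

The numbers $-\varepsilon_mm$ are distinct odd integers, and $m=1$ corresponds to $j=0$. Also $W_0(0)=f(0)>0$. So $W_0$ is admissible by (2.4). We have $W_0=f-iS_0$, where

$$S_0(t)=\sum_mb_m\varepsilon_m\sin mt=\frac{f(t-\pi/4)-f(t+\pi/4)}{\sqrt2}.$$

Thus $S_0$ is the convolution of $\varphi$ with the function

$$\frac{g(t-\pi/4)-g(t+\pi/4)}{\sqrt2}=\begin{cases}0,&-\pi/4\le t\le\pi/4,\\-\sqrt2\cos2t,&\pi/4\le t\le3\pi/4.\end{cases}$$

It follows that $S_0=0$ on $[0,\pi/4-\eta]$ and $S_0>0$ on $(\pi/4-\eta,\pi/2]$.

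Finally, the series

$$(1-\alpha)W_0+\alpha W_1=P_0(t)(\cos t-i\alpha\sin t)-i(1-\alpha)S_0(t)$$

is admissible. Its coefficient $c_0$ is therefore positive, and dividing by $c_0$ gives (2.3). □

For an absolutely summable sequence $v=(v^r)_{r\in\mathbb Z}$ in $\Re^n$, define

$$(Hv)^r=\sum_jh_jv^{r-j},\qquad Q(v)=\sum_r\big\langle Bv^r+Cv^{r-1},\;v^r-(Hv)^r\big\rangle.\tag{2.6}$$

**LEMMA 2.2.** *The quadratic form $Q$ has the following properties.*

(a) *For every $v$,*

$$Q(v)\ge\tfrac14(\alpha-\beta)(\min P)\sum_r\big\langle v^{r+1}-v^r,\;N(v^{r+1}-v^r)\big\rangle\ge0.$$

*In particular, $\sqrt Q$ is a seminorm.*

(b) *Let $\xi$ be an absolutely summable real sequence with $\xi_r=0$ for $r<0$ and $\xi_0=1$. There is a $c_1>0$, depending only on $\xi,\alpha,\kappa$, such that $Q\big((\xi_ru)_r\big)\ge c_1\|u\|_B^2$ for all $u\in\Re^n$.*

(c) *Suppose that $\alpha=0$ and that, for some $\Lambda\ge\mu>0$,*

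$$\mu\langle x,Nx\rangle\le\langle x,Mx\rangle\le\Lambda\langle x,Nx\rangle\qquad\forall x\in\Re^n.\tag{2.7}$$

*Then $\sum_r\|v^r\|_B^2\le c_2(\Lambda+1/\mu)Q(v)$, where $c_2$ depends only on $\kappa$.*

*Proof.* Let $\hat v(t)=\sum_rv^re^{-2irt}$. The two sequences paired in (2.6) have transforms

$$e^{-it}(M\cos t+iN\sin t)\hat v(t)\qquad\text{and}\qquad\Big(1-\sum_jh_je^{-2ijt}\Big)\hat v(t).$$

Parseval's identity and (2.3) give $Q(v)=\frac2\pi\int_0^{\pi/2}\Phi(t)\,dt$, where

$$\Phi=P\big[a\cos^2t-(l-\alpha k)\sin t\cos t+\alpha s\sin^2t\big]+S\big[s\sin t+k\cos t\big]\tag{2.8}$$

and $a,k,s,l$ are evaluated at $z=\hat v(t)$.

(a) By (2.1), the first bracket in (2.8) is at least $(\alpha-\beta)s\sin^2t$. Wherever $S\ne0$ we have $\alpha<1$ and $\sin t>\kappa\cos t$, so the second bracket is nonnegative there by (2.2). Since $|e^{2it}-1|^2=4\sin^2t$, Parseval's identity gives the claim.

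(b) Here $z=\hat\xi(t)u$ with $u$ real, so $k=l=0$. Hence $Q=c'\langle u,Mu\rangle+c''\langle u,Nu\rangle$ with

$$c'=\frac2\pi\int_0^{\pi/2}P\cos^2t\,|\hat\xi|^2dt,\qquad c''=\frac2\pi\int_0^{\pi/2}(\alpha P\sin^2t+S\sin t)\,|\hat\xi|^2dt.$$

Both weights are positive on $(\pi/4,\pi/2)$. The function $\sum_{r\ge0}\xi_r\zeta^r$ is continuous on the closed unit disc, analytic inside, and equal to $1$ at $0$. By the reflection principle it cannot vanish on an arc of the circle. So $c',c''>0$, and the claim follows from $M+N=2B$.

(c) Now $l=0$, and both terms of (2.8) are nonnegative. On $[0,\pi/3]$ we have $\Phi\ge\frac14(\min P)a$ and $a+s\le(1+1/\mu)a$. On $[\pi/3,\pi/2]$ we have $\Phi\ge S(t)(\sin t-\cos t)s$ and $a+s\le(1+\Lambda)s$, and the factor $S(t)(\sin t-\cos t)$ has a positive minimum there. Since $a+s=2\,\mathrm{Re}\,z^HBz$ and $\Lambda+1/\mu\ge2$, integration gives the claim. □

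In the language of control theory, $I-H$ is a Zames–Falb multiplier [ZaF68], [WiB68]. Such multipliers were brought into the analysis of optimization algorithms in [LRP16], and nonrational ones are used in [KhS22]. What is specific to our problem is that the skew part of $M$ must cancel exactly on an interval of frequencies.

To see this, let $N=I$, let $M$ be skew of norm $\kappa$, and let $W$ denote the left side of (2.3) for arbitrary weights. The integrand of $Q$ is $-(s\sin t+k\cos t)\,\mathrm{Im}\,W(t)$. It is nonnegative for all $z$ only if $\mathrm{Im}\,W=0$ on $(0,\arctan\kappa)$. With finitely many nonzero weights this would force $\mathrm{Im}\,W\equiv0$, and hence $h_1=-1$. Infinitely many weights are therefore needed in this approach.

## 3. Convergence of the matrix splitting algorithm for the monotone case

The operator $H$ looks forward as well as backward, and we do not yet know that the iterates are bounded. We therefore stop the algorithm after $R$ steps and continue the sequence by averaging. This device plays the part of the factorization of the multiplier in [ZaF68].

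**LEMMA 3.1.** *Let $\{x^r\}$ satisfy (1.3). Fix $y\in X$ and an integer $R\ge0$, and let $\rho_R=\max_{1\le r\le R}\|x^r-y\|_B$, with $\rho_0=0$. There is a unique absolutely summable sequence $v=v_R$ such that*

$$v^r=0\ \ (r\le0),\qquad v^r=x^r-y\ \ (1\le r\le R),\qquad v^r=(Hv)^r\ \ (r>R).\tag{3.1}$$

*It satisfies $y+v^r\in X$ and $\|v^r\|_B\le\rho_R$ for all $r$. Moreover, with $\omega_r=1-\lambda+\sum_{j\le-r}h_j$,*

$$Q(v)+\sum_{r\ge1}\omega_r\langle My+q,v^r\rangle\le2\rho_R\|C(x^0-y)\|_*.\tag{3.2}$$

*Proof.* Consider the absolutely summable sequences with the prescribed entries for $r\le R$. The map that replaces $v^r$ by $(Hv)^r$ for every $r>R$ is a contraction on this set in the $\ell^1$ norm, with factor $\lambda$. This gives existence and uniqueness.

Let $Y$ be the convex hull of $0,x^1-y,\dots,x^R-y$. The map preserves the property that all entries lie in $Y$, because $0\in Y$ and $\lambda<1$. Iterating it from a zero tail shows that $v^r\in Y$ and $(Hv)^r\in Y$ for all $r$. This proves the assertions on $v^r$ and shows that $y+(Hv)^r\in X$.

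Inequality (3.2) is trivial for $R=0$. Otherwise, use $y+(Hv)^r$ as the test point in (1.3) and sum over $r$:

$$\sum_{r=1}^R\big\langle Bx^r+Cx^{r-1}+q,\;v^r-(Hv)^r\big\rangle\le0.$$

The first factor equals $Bv^r+Cv^{r-1}+My+q$, plus $C(x^0-y)$ when $r=1$. The terms of $Q(v)$ with $r\le0$ or $r>R$ vanish by (3.1). Hence

$$Q(v)+\Big\langle My+q,\;\sum_{r\ge1}\big(v^r-(Hv)^r\big)\Big\rangle\le-\big\langle C(x^0-y),\;v^1-(Hv)^1\big\rangle.$$

The coefficient of $v^r$ in the inner sum is $1-\sum_{j>-r}h_j=\omega_r$, and $\|v^1-(Hv)^1\|_B\le2\rho_R$. This proves (3.2). □

The form $Q$ need not dominate any norm of $v_R$. The next proof gets around this by comparing two consecutive stopping times.

**THEOREM 3.2.** *Let Assumption A hold, let $\{x^r\}$ satisfy (1.3), and let $x^*\in X^*$. There is a constant $c$, depending only on $\alpha$ and $\kappa$, such that the following hold.*

(a) *For all $r\ge1$, $\ \|x^r-x^*\|_B\le c\,\|C(x^0-x^*)\|_*$.*

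(b) *The averages $\bar x^R=(x^1+\cdots+x^R)/R$ satisfy, for all $y\in X$,*

$$\langle My+q,\bar x^R-y\rangle\le\frac cR\Big(\|C(x^0-y)\|_*+\|My+q\|_*\Big)\Big(\|x^*-y\|_B+\|C(x^0-x^*)\|_*\Big).$$

*In particular, $d(\bar x^R,X^*)\to0$.*

*Proof.* (a) Apply Lemma 3.1 with $y=x^*$, and put $\gamma=\|C(x^0-x^*)\|_*$. Since $x^*+v^r\in X$, each term $\langle Mx^*+q,v^r\rangle$ is nonnegative. So

$$Q(v_R)\le2\gamma\rho_R\qquad\forall R\ge0.\tag{3.3}$$

Let $\xi$ be the absolutely summable scalar sequence with $\xi_r=0$ for $r<0$, $\xi_0=1$, and $\xi_r=\sum_jh_j\xi_{r-j}$ for $r>0$. It exists by the contraction argument above and depends only on $\alpha$ and $\kappa$.

Fix $R\ge1$. The difference $v_R-v_{R-1}$ vanishes for $r<R$ and satisfies the last equation of (3.1) for $r>R$. At $r=R$ it equals

$$u:=x^R-x^*-(Hv_{R-1})^R.$$

By uniqueness, it is the sequence $(\xi_{r-R}u)_r$. The form $Q$ is invariant under shifts, so Lemma 2.2(a), (b) and (3.3) give

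$$\sqrt{c_1}\,\|u\|_B\le\sqrt{Q(v_R)}+\sqrt{Q(v_{R-1})}\le\sqrt{8\gamma\rho_R}.$$

Also $\|(Hv_{R-1})^R\|_B\le\lambda\rho_{R-1}\le\lambda\rho_R$. Therefore

$$\|x^R-x^*\|_B\le\lambda\rho_R+\sqrt{8\gamma\rho_R/c_1}.$$

The right side is nondecreasing in $R$, so it also bounds $\rho_R$. This yields

$$\rho_R\le\frac{8\gamma}{c_1(1-\lambda)^2},\qquad Q(v_R)\le\frac{16\gamma^2}{c_1(1-\lambda)^2},\tag{3.4}$$

which proves (a).

(b) Now apply Lemma 3.1 with an arbitrary $y\in X$. By (3.1), the tail $T=\sum_{r>R}\|v^r\|_B$ satisfies $T\le\lambda T+\rho_R\sum_{j>0}jh_j$. Moreover, $\sum_{r\ge1}(\omega_r-1+\lambda)=\sum_{j<0}|j|h_j$. Hence

$$\Big\|\sum_{r\ge1}\omega_rv^r-(1-\lambda)R(\bar x^R-y)\Big\|_B\le(1-\lambda)T+\rho_R\sum_{j<0}|j|h_j\le\nu\rho_R.$$

Since $Q(v)\ge0$, inequality (3.2) gives

$$(1-\lambda)R\,\langle My+q,\bar x^R-y\rangle\le\rho_R\big(2\|C(x^0-y)\|_*+\nu\|My+q\|_*\big).$$

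By (a), $\rho_R\le\|x^*-y\|_B+c\gamma$. The stated bound follows after enlarging $c$.

The averages are bounded, and each cluster point $\bar x$ satisfies $\langle My+q,y-\bar x\rangle\ge0$ for all $y\in X$. Replace $y$ by $\bar x+\epsilon(y-\bar x)$, divide by $\epsilon$, and let $\epsilon\downarrow0$. This shows that $\bar x\in X^*$. □

Averaging cannot be dropped in general. If $X=\Re^n$, $q=0$, $M$ is skew and nonsingular, and $N$ is symmetric, then $X^*=\{0\}$ while $\langle x^r,Nx^r\rangle$ is constant. The next theorem gives two conditions under which the iterates themselves converge.

We need the error bound of [LuT92, Thm. 2.3], which also follows from [Rob81]: *if $X$ is polyhedral and $X^*\ne\emptyset$, then for any $M$ there are $\epsilon,\tau>0$ such that*

$$d(x,X^*)\le\tau\|x-[x-Mx-q]^+\|\tag{3.5}$$

*whenever $x\in X$ and the norm on the right is at most $\epsilon$.*

**THEOREM 3.3.** *Let Assumption A hold and let $\{x^r\}$ satisfy (1.3).*

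(a) *If $\beta<\alpha$, then $\{x^r\}$ converges to a point of $X^*$. If in addition $X$ is polyhedral, the convergence is linear in the root sense.*

(b) *If $\alpha=0$ and $M$ is positive definite, then $\{x^r\}$ converges linearly to the unique solution $x^*$. More precisely, let $\mu,\Lambda$ be as in (2.7). There is a $c_3$, depending only on $\kappa$, such that*

$$\|x^{r+R}-x^*\|_B\le\tfrac12\|x^r-x^*\|_B\qquad\forall r\ge0,\quad\forall R\ge c_3(\Lambda+1/\mu).$$

*Proof.* Every tail of $\{x^r\}$ is itself a run of the algorithm, so the preceding estimates hold with any iterate in place of $x^0$.

(a) Take $x^*$ to be the solution nearest to $x^0$. By Lemma 2.2(a) and (3.4), $\sum_{r\ge1}\|x^{r+1}-x^r\|^2$ is at most a constant times $d(x^0,X^*)^2$. By Theorem 3.2(a), so is $\|x^1-x^0\|^2$. Passing to tails, we obtain a constant $c_4$ such that

$$\sigma_r:=\sum_{j\ge r}\|x^{j+1}-x^j\|^2\le c_4\,d(x^r,X^*)^2\qquad\forall r.\tag{3.6}$$

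By (1.3), $x^{r+1}=[x^{r+1}-Bx^{r+1}-Cx^r-q]^+$. As in [LuT92, (3.12)], nonexpansiveness of the projection gives

$$\|x^r-[x^r-Mx^r-q]^+\|\le(2+\|B\|)\|x^{r+1}-x^r\|.\tag{3.7}$$

The right side tends to zero by (3.6). So the bounded sequence $\{x^r\}$ has a cluster point $x^\infty\in X^*$. Apply Theorem 3.2(a) with $x^*=x^\infty$, starting from iterates arbitrarily close to $x^\infty$. This shows that $x^r\to x^\infty$.

If $X$ is polyhedral, then (3.5)–(3.7) give a constant $c_5>1$ such that, for all large $r$,

$$\sigma_r\le c_5\|x^{r+1}-x^r\|^2=c_5(\sigma_r-\sigma_{r+1}).$$

Thus $\sigma_r$ decays geometrically, and so does $\|x^r-x^\infty\|\le\sum_{j\ge r}\sqrt{\sigma_j}$.

(b) Write $2C=(M-K)+K-N$, where $M-K$ and $N$ are symmetric positive semidefinite and $\|N^{-1/2}KN^{-1/2}\|<1$. The Cauchy–Schwarz inequality gives

$$2|\langle Cx,y\rangle|\le\langle x,Mx\rangle^{1/2}\langle y,My\rangle^{1/2}+2\langle x,Nx\rangle^{1/2}\langle y,Ny\rangle^{1/2}\le4\|x\|_B\|y\|_B.$$

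So $\|Cx\|_*\le2\|x\|_B$. By Lemma 2.2(c), (3.4), and Theorem 3.2(a), there is a $c_6$ depending only on $\kappa$ such that

$$\sum_{r=1}^R\|x^r-x^*\|_B^2\le c_6(\Lambda+1/\mu)\|x^0-x^*\|_B^2,$$

$$\|x^R-x^*\|_B^2\le c_6\|x^r-x^*\|_B^2\qquad(r\le R).$$

Hence $R\|x^R-x^*\|_B^2\le c_6^2(\Lambda+1/\mu)\|x^0-x^*\|_B^2$, and we may take $c_3=4c_6^2$. □

## 4. Two explicit algorithms and sharpness of the assumptions

Every monotone $M\ne0$ has a triangular splitting that satisfies Assumption A. Write $K=L-L^T$ with $L$ strictly lower triangular, fix $\alpha\in[0,1]$, and let

$$B=\delta I+(1+\alpha)L,\qquad\delta=\|M\|+4\|L\|.$$

Splittings of this kind have been used for linear equations [Kru99]. When $X$ is a box, as in the linear complementarity problem, (1.3) amounts to one explicit sweep through the coordinates.

Here $N-\alpha M=2B-(1+\alpha)M$ is symmetric, and

$$\delta\|z\|^2\le s\le3\delta\|z\|^2,\qquad|k|\le2\|L\|\,\|z\|^2\le s/2.$$

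So Assumption A holds with $\beta=0$ and $\kappa=\frac12$. For every $\alpha\in(0,1]$, the sweep converges linearly on every solvable monotone linear complementarity problem. If $\alpha=0$ and $\langle x,Mx\rangle\ge\mu_0\|x\|^2$ with $\mu_0>0$, it halves the error in the norm $\|\cdot\|_B$ every $O(\delta/\mu_0)$ sweeps, with an absolute constant.

Our second example is the problem of finding a saddle point of

$$\mathcal L(u,w)=\tfrac12\langle u,Eu\rangle+\langle w,Au\rangle-\tfrac12\langle w,Fw\rangle+\langle q_1,u\rangle-\langle q_2,w\rangle$$

on $X=U\times V$. Here $U,V$ are closed convex sets and $E,F$ are symmetric positive semidefinite. For stepsizes $\tau_1,\tau_2>0$, consider

$$\begin{aligned}u^{r+1}&=\big[u^r-\tau_1(Eu^r+A^Tw^r+q_1)\big]_U^+,\\w^{r+1}&=\big[w^r-\tau_2\big(Fw^r-A(u^{r+1}+\alpha(u^{r+1}-u^r))+q_2\big)\big]_V^+.\end{aligned}\tag{4.1}$$

For $\alpha=0$ this is the Arrow–Hurwicz method. For $\alpha>0$ and $E=F=0$ it is the method of Chambolle and Pock [ChP11] with extrapolation parameter $\alpha$. It has the form (1.3) with $q=(q_1,q_2)$ and

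$$M=\begin{pmatrix}E&A^T\\-A&F\end{pmatrix},\qquad B=\begin{pmatrix}I/\tau_1&0\\-(1+\alpha)A&I/\tau_2\end{pmatrix},\qquad C=M-B.\tag{4.2}$$

**COROLLARY 4.1.** *Suppose that $\mathcal L$ has a saddle point on $U\times V$ and that $\alpha\ge0$. Suppose also that $\delta_1=2/\tau_1-\|E\|$ and $\delta_2=2/\tau_2-\|F\|$ are positive and*

$$\big(1+(1+\alpha)^2\big)\|A\|^2<\delta_1\delta_2.\tag{4.3}$$

*Then Assumption A holds with $\beta=0$, so Theorems 3.2 and 3.3 apply to (4.1). In particular, let $\alpha=0$, $E=F=0$, and $\tau_1\tau_2\|A\|^2<2$. Then the iterates are bounded. If $U$ and $V$ are compact, then*

$$\max_{w\in V}\mathcal L(\bar u^R,w)-\min_{u\in U}\mathcal L(u,\bar w^R)=O(1/R).$$

*Proof.* The matrix $N-\alpha M=2B-(1+\alpha)M$ is symmetric. For $z=(z_1,z_2)$ put $\zeta=z_2^HAz_1$. Then

$$k=-2\,\mathrm{Im}\,\zeta,\qquad s\ge\delta_1\|z_1\|^2+\delta_2\|z_2\|^2-2(1+\alpha)\,\mathrm{Re}\,\zeta.\tag{4.4}$$

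Also

$$(1+\alpha)\,\mathrm{Re}\,\zeta+|\mathrm{Im}\,\zeta|\le\sqrt{1+(1+\alpha)^2}\;\|A\|\,\|z_1\|\,\|z_2\|.$$

So (4.3) gives $s>|k|$ for all $z\ne0$. Hence the splitting is regular, and (2.2) holds for some $\kappa<1$ by compactness of the unit sphere.

If $E=F=0$ and $y=(u,w)$, then $\langle My+q,\bar x^R-y\rangle=\mathcal L(\bar u^R,w)-\mathcal L(u,\bar w^R)$. The last assertion therefore follows from Theorem 3.2(b). □

The Arrow–Hurwicz iterates themselves need not converge on bilinear problems [HYY14]. For the averages, a rate $O(1/\sqrt R)$ on bounded domains is given in [ChP11], and the rate $O(1/R)$ without constraints in [BGP20]. For matrix games, Nan et al. [NDIK25] proved the rate $O(1/R)$ for small stepsizes when there is an interior equilibrium, and locally otherwise. They also gave numerical evidence for a global result. For positive extrapolation, convergence is proved in [BUG23] when $\alpha>\frac12$, with larger stepsizes than (4.3) allows. The range $0<\alpha\le1$ is treated in [Upa26] under a stepsize bound that tends to zero with $\alpha$. The bound (4.3) does not.

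We now show that the constant $2$ in Corollary 4.1 and the constant $1$ in Assumption A are best possible. Cycles built from roots of unity have served a similar purpose in [KhS22] and [GTD23].

**THEOREM 4.2.** (a) *For every $\theta>\sqrt2$ there is a bilinear problem on a product of two polytopes in $\Re^6$, with $A=\theta I$, such that the following holds. For $\alpha=0$, $\tau_1=\tau_2=1$, and a suitable starting point, the averages of (4.1) converge to a point that is not a saddle point.*

(b) *Let $\kappa>1$. For $\alpha=0$ and for every sufficiently small $\alpha>0$, there are a positive definite $M$, a vector $q$, a polytope $X$, and a regular splitting such that $N-\alpha M$ is symmetric, (2.2) holds, and (1.3) has a nonconstant periodic orbit whose mean is not a solution.*

*Proof.* Fix $\theta>\sqrt2$. Choose a multiple $T\ge8$ of $4$ so large that the three angles

$$t_m=\pi/4+m\pi/T,\qquad m=-1,0,1,$$

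satisfy $2\sin t_m<\theta$. Identify $\Re^6$ with $\mathbb C^3$, and define $u^r,w^r$ by their components

$$u^r_m=(\theta-2\sin t_m)^{-1/2}e^{2irt_m},\qquad w^r_m=-ie^{it_m}u^r_m.$$

Both sequences have period $T$ and mean zero. Let $U$ and $V$ be their convex hulls. The six numbers $e^{\pm2it_m}$ are distinct, so each sequence spans $\Re^6$. Hence $0$ is an interior point of $X=U\times V$.

First take $E=F=0$, $q=0$, $\alpha=0$, $\tau_1=\tau_2=1$, and $A=\theta I$. For $x^r=(u^r,w^r)$, the two blocks of $Bx^r+Cx^{r-1}$ have components

$$u^r_m-u^{r-1}_m+\theta w^{r-1}_m=-ie^{-it_m}(\theta-2\sin t_m)\,u^r_m,$$

$$w^r_m-w^{r-1}_m-\theta u^r_m=-ie^{-it_m}(\theta-2\sin t_m)\,w^r_m.$$

The inner product of the first block with $u^{r-j}-u^r$ and that of the second block with $w^{r-j}-w^r$ are both equal to

$$\begin{aligned}\Gamma_j&=\sum_{m=-1}^1\big(\sin t_m+\sin(2j-1)t_m\big)\\&=\frac1{\sqrt2}\Big(1+2\cos\frac\pi T\Big)+\sin\frac{(2j-1)\pi}4\Big(1+2\cos\frac{(2j-1)\pi}T\Big).\end{aligned}$$

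Clearly $\Gamma_1>0$. For $2\le j\le T-1$ we have

$$\Big|\sin\frac{(2j-1)\pi}4\Big|=\frac1{\sqrt2},\qquad\Big|1+2\cos\frac{(2j-1)\pi}T\Big|<1+2\cos\frac\pi T,$$

so again $\Gamma_j>0$. Therefore

$$\langle Bx^r+Cx^{r-1}+q,\;y-x^r\rangle>0$$

for every $r$ and every $y\ne x^r$ of the form $(u^j,w^{j'})$. These are finitely many strict inequalities, and the points $(u^j,w^{j'})$ have convex hull $X$. So the same periodic sequence satisfies (1.3) for all data $(B,C,q)$ sufficiently close to the present ones.

To prove (a), take $q$ small and nonzero. The averages tend to the interior point $0$, which is not a solution because $M0+q\ne0$.

To prove (b), choose $\theta>\sqrt2$ with $\theta\sqrt{1+\kappa^2}<2\kappa$, which is possible because $\kappa>1$. For the unperturbed data, (4.4) gives

$$\kappa s-|k|\ge\big(2\kappa-\theta\sqrt{1+\kappa^2}\big)\|z\|^2.$$

So regularity and (2.2) survive small perturbations. Now use (4.2) with $E=F=\epsilon I$, $0\le\alpha\le\epsilon$, and $0<\|q\|\le\epsilon$, where $\epsilon>0$ is small. □

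Finally, consider skew $M$, the case of linear programs and matrix games. Then $a=0$, and (2.1) says that $N-\alpha M$ is symmetric. This condition is necessary for any boundedness result that also covers two copies of the same splitting.

**PROPOSITION 4.3.** *Let $M\ne0$ be skew, and let $(B,C)$ be a regular splitting such that $N-\alpha M$ is not symmetric for any $\alpha\ge0$. Then there is a two-dimensional subspace $X\subseteq\Re^{2n}$ on which the algorithm for the splitting $(B\oplus B,\,C\oplus C)$, with $q=0$, has unbounded iterates.*

*Proof.* We claim that $kl<0$ for some $z$. Suppose not, and regard $k$ and $l$ as real quadratic forms on $\mathbb C^n$. The form $k$ takes a positive value, so $\{k\ge0\}$ is the closure of $\{k>0\}$. Thus $k\ge0$ implies $l\ge0$.

The S-lemma [PoT07] states that this implication, for a form $k$ that takes a positive value, yields an $\alpha\ge0$ with $l-\alpha k\ge0$ everywhere. Replacing $z$ by $\bar z$ reverses the sign of $l-\alpha k$. Hence $l=\alpha k$, so $N-\alpha M$ is symmetric, a contradiction.

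Take $z$ with $kl<0$, identify $\Re^{2n}$ with $\mathbb C^n$, and let $X=\mathbb Cz$. Then (1.3) reads

$$x^r=-\frac{z^HCz}{z^HBz}\,x^{r-1}.$$

By (1.5), the factor has modulus greater than $1$. □

## 5. Concluding remarks

For monotone problems and splittings that satisfy Assumption A, the analysis of Luo and Tseng does extend to nonsymmetric matrices. The role of the objective function is played by the form $Q$, evaluated on the whole history of the iteration. It yields the estimate (3.6), which is what the error bound needs.

Several questions remain. We have not treated the endpoint $\kappa=1$, nor estimated how the constants grow as $\kappa$ approaches it. Theorem 4.2 shows that (2.2) is sharp at $\alpha=0$ and as a bound uniform in $\alpha$, but it does not determine the best bound for a fixed $\alpha\in(0,1)$. Special feasible sets, such as boxes or simplices, may also permit larger stepsizes. When $\alpha=0$ and the solution is not unique, we have shown only that the averages approach $X^*$, and not that they converge to a single point.

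Finally, the theorem in [LuT92] allows inexact solution of the subproblems and indefinite $M$. Our results assume exact solutions and monotone $M$. Monotonicity enters through the nonnegativity of $Q$, so matrices that are neither symmetric nor monotone appear to need a different idea.

## REFERENCES

[AHU58] K. J. Arrow, L. Hurwicz, and H. Uzawa, *Studies in Linear and Non-Linear Programming*, Stanford University Press, Stanford, CA, 1958.

[BGP20] J. P. Bailey, G. Gidel, and G. Piliouras, *Finite regret and cycles with fixed step-size via alternating gradient descent-ascent*, in Proc. 33rd Conference on Learning Theory, 2020.

[BUG23] S. Banert, M. Upadhyaya, and P. Giselsson, *The Chambolle–Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$*, preprint, 2023.

[ChP11] A. Chambolle and T. Pock, *A first-order primal-dual algorithm for convex problems with applications to imaging*, J. Math. Imaging Vision, 40 (2011), pp. 120–145.

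[CPS92] R. W. Cottle, J.-S. Pang, and R. E. Stone, *The Linear Complementarity Problem*, Academic Press, Boston, 1992.

[GTD23] B. Goujaud, A. Taylor, and A. Dieuleveut, *Provable non-accelerations of the heavy-ball method*, preprint, 2023.

[HYY14] B. He, Y. You, and X. Yuan, *On the convergence of primal-dual hybrid gradient algorithm*, SIAM J. Imaging Sci., 7 (2014), pp. 2526–2537.

[KhS22] A. Kharitenko and C. W. Scherer, *On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities*, arXiv:2210.14992, 2022.

[Kru99] L. A. Krukier, *Convergence acceleration of triangular iterative methods based on the skew-symmetric part of the matrix*, Appl. Numer. Math., 30 (1999), pp. 281–290.

[KSD26] B. Kumar, A. K. S. Sengar, and Deepmala, *Projection-based and modulus-based equivalent reformulations of the linear complementarity problem and corresponding iterative methods: A review*, arXiv:2611.23948, 2026.

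[LRP16] L. Lessard, B. Recht, and A. Packard, *Analysis and design of optimization algorithms via integral quadratic constraints*, SIAM J. Optim., 26 (2016), pp. 57–95.

[LuT92] Z.-Q. Luo and P. Tseng, *Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem*, SIAM J. Optim., 2 (1992), pp. 43–54.

[NDIK25] T. Nan, S. Das Gupta, G. Iyengar, and C. Kroer, *On the $O(1/T)$ convergence of alternating gradient descent-ascent in bilinear games*, preprint, 2025.

[PoT07] I. Pólik and T. Terlaky, *A survey of the S-lemma*, SIAM Rev., 49 (2007), pp. 371–418.

[Rob81] S. M. Robinson, *Some continuity properties of polyhedral multifunctions*, Math. Programming Stud., 14 (1981), pp. 206–214.

[Tse95] P. Tseng, *On linear convergence of iterative methods for the variational inequality problem*, J. Comput. Appl. Math., 60 (1995), pp. 237–252.

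[Upa26] M. Upadhyaya, preprint on weak convergence of the Chambolle–Pock method for extrapolation parameters $0<\theta\le1$, 2026.

[WiB68] J. C. Willems and R. W. Brockett, *Some new rearrangement inequalities having application in stability analysis*, IEEE Trans. Automat. Control, 13 (1968), pp. 539–549.

[ZaF68] G. Zames and P. L. Falb, *Stability conditions for systems with monotone and slope-restricted nonlinearities*, SIAM J. Control, 6 (1968), pp. 89–108.
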